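# The Spectrum of Aligned Curves under Gaussian Warping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates for regression on registered curves depend on the eigenvalue decay of the aligned curves, which is usually imposed as an assumption. We derive it from the registration model. For smooth Gaussian warps conditioned to be increasing, the $l$-th eigenvalue is asymptotic to $Cl^{-10/3}$ with an explicit constant, however smooth the curves are. The principal component scores have unbounded kurtosis, and the sample eigenvalues cease to be ratio-consistent at index $N^{3/5}$. For warps interpolated from finitely many anchors, the exponent is $3$ under linear interpolation and $8/3$ under Hyman's monotone spline. We obtain the resulting minimax rates for functional logistic regression. For periodic curves, warping followed by exact alignment strictly improves the rate over a fixed Sobolev ball.

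## 1 Introduction

Curves recorded on different subjects vary in timing as well as in amplitude, and are commonly aligned before they enter a regression. Mixed-effects models describe both kinds of variation. For example, Raket et al. (2016) combined a Gaussian warp, restricted to be increasing, with an additive Gaussian amplitude process; Zeng et al. (2019) used such a model for clustering; and Tang et al. (2020) added a second level, a functional logistic regression on the aligned curves.

Tang et al. obtained the squared-error rate $N^{-(2\gamma-1)/(\alpha+2\gamma)}$ for the functional coefficient, where $\gamma$ measures its smoothness. They concluded that alignment leaves the rate unchanged. Their assumption (S2) requires the aligned curves to have eigenvalues $\lambda_l\asymp l^{-\alpha}$ and scores with bounded kurtosis. Similar conditions appear in Hall and Horowitz (2007), and Dou et al. (2012) assume Gaussian curves. More recently, Bourarach et al. (2026) related eigenvalue decay to the smoothness of a given covariance kernel, and Le Méhauté et al. (2026) computed moments of random warps.

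However, the registration model already determines the law of the aligned curves. So what is $\alpha$ in that model, and is the kurtosis bounded? To our knowledge, these questions have not been studied.

One might expect smooth warps to preserve the exponent of the amplitude process, since each fixed warp does. We show that $\alpha=10/3$ instead, and that the kurtosis is unbounded. The mechanism is as follows. A fraction of order $a$ of the warps have minimum slope below $a$. Inverting such a warp creates a cube-root cusp, rounded at scale $a^{3/2}$. At frequency $l$, the cusp has squared Fourier coefficient of order $l^{-8/3}$, and it is sharp enough to be visible with probability of order $l^{-2/3}$. The product is $l^{-10/3}$.

The idea that rare degeneracies control averages comes from physics. Berry (1977) used it for random caustics. In Burgers' equation, cube-root "preshocks" produce a $k^{-8/3}$ spectrum at the instant a shock forms (Fournier and Frisch, 1983), as well as power tails for gradients (E et al., 1997). Here the warps are conditioned never to fold, and we prove asymptotics for the eigenvalues of a nonstationary covariance operator.

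Sect. 2 gives the model, the estimator and the results. Sect. 3 works out an example, and Sect. 4 discusses limitations. The proofs follow the references.

## 2 The registration and classification models

### 2.1 Model specification

We consider one coordinate of the model of Tang et al.,
$$x(t)=\tau(g(t))+r(t),\qquad g(t)=t+w(t),\qquad t\in[0,1],$$
with a template $\tau\in L^2[0,1]$. As in their asymptotic theory, the aligned curve
$$\tilde x=x\circ g^{-1}=\tau+Z,\qquad Z=r\circ g^{-1},$$
is taken as observed without error. Let $T=E[Z\otimes Z]$ be its covariance operator, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, eigenfunctions $\phi_l$ and scores $p_l=\langle Z,\phi_l\rangle$. Class-specific templates would change $T$ only by an operator of finite rank.

**(A1)** The process $r$ is centred Gaussian and independent of $g$. Its derivative $\rho=r'$ satisfies $V(t)=E\rho(t)^2>0$ and $E|\rho(t)-\rho(t')|^2\le C|t-t'|^{2\kappa}$ for some $\kappa>1/6$.

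This includes every Matérn process of smoothness $\nu>7/6$. For the warp we use one of three specifications.

**(A2) Smooth warps.** The process $w$ is a centred Gaussian element of $C^4[0,1]$ with $w(0)=w(1)=0$. Its support contains $t^j(1-t)$ for $j=1,2,3$. The warp $g$ is conditioned on $\mathcal M=\{\min g'>0\}$.

Examples are Gaussian quartic polynomials and the squared-exponential process, tied down at both ends.

**(A3) Anchor warps.** Fix $0=t_0<\dots<t_n=1$ with $n\ge3$, and put $s_j=g(t_j)$. The vector $(s_1,\dots,s_{n-1})$ is nondegenerate Gaussian, conditioned on $0=s_0<\dots<s_n=1$. Write $\Delta_j=(s_j-s_{j-1})/(t_j-t_{j-1})$. Between anchors, $g$ is one of the following.

- **(a)** The linear interpolant, as in Raket et al. (2016).
- **(b)** The cubic Hermite interpolant with Hyman's (1983) slopes $g'(t_j)=\min\{\max(D_j,0),3\Delta_j,3\Delta_{j+1}\}$, where undefined secants are omitted. The preliminary slopes $D_j$ are continuous in the anchor values. For some $1<j<n$, we require $D_{j-1},D_j>0$ at some configuration where $\Delta_j=0$ and the other secants are positive.

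The requirement in (b) holds for centred differences. It also holds for the anchors $(0,0.33,0.67,1)$ of Tang et al. when the $D_j$ come from the interpolating cubic: take $s_1=s_2=1/2$.

**(A4) Periodic warps.** Both $r$ and $w$ are centred stationary Gaussian processes on $\mathbb R/\mathbb Z$ whose first harmonics have positive variance. The paths of $w$ are $C^4$, and $g$ is conditioned on $\mathcal M$.

The second level is
$$y\mid v,\tilde x\sim\mathrm{Bernoulli}(\pi),\qquad \operatorname{logit}\pi=v^{\mathsf T}b+\langle\tilde x,\beta\rangle .$$
Here $v$ is bounded with first entry $1$, the matrix $Evv^{\mathsf T}$ is nonsingular, and $(v,g)$ is independent of $r$.

### 2.2 Estimation procedure

From $N$ independent subjects, form the sample covariance $\hat T$ of the aligned curves, with eigenpairs $(\hat\lambda_l,\hat\phi_l)$. The estimator $(\hat b,\hat\beta)$ maximizes the logistic likelihood subject to $\beta\in\operatorname{span}(\hat\phi_1,\dots,\hat\phi_{K_x})$. This is the estimator analysed by Tang et al.

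### 2.3 Theoretical properties

Write $\mathbb P$ for the Gaussian law of $g$ before conditioning, and $q_t$ for the density of $(g(t),g'(t),g''(t))$ under $\mathbb P$. Let $\mathbb E_{t,s}$ denote Gaussian conditional expectation given that this vector equals $(s,0,0)$.

**Theorem 1 (Eigenvalue law).** *Under (A1) and (A2),*
$$\lim_{l\to\infty}l^{10/3}\lambda_l=\Big(\frac1\pi\int_0^1\mathcal A(s)^{3/10}ds\Big)^{10/3}\in(0,\infty),$$
*where*
$$\mathcal A(s)=\frac{6^{1/3}\,\Gamma(2/3)^2}{\mathbb P(\mathcal M)}\int_0^1V(t)\,q_t(s,0,0)\,\mathbb E_{t,s}\big[g'''(t)^{2/3};\ \min g'\ge0\big]\,dt .$$

Thus the decay is polynomial even when every path of $Z$ is analytic. Taking $r(t)$ proportional to $t$ shows that the inverse warps themselves obey this law.

**Remark 1.** The threshold $7/6$ cannot be lowered. Let $r$ be Matérn with smoothness $\nu$. Given a warp with $1/2\le g'\le2$, the eigenvalues of $Z$ are comparable to those of $r$, which are of order $l^{-2\nu-1}$. Tail sums of eigenvalues are concave in the operator, so $\sum_{j>l}\lambda_j\ge cl^{-2\nu}$. This rules out the law of Theorem 1 when $\nu<7/6$.

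**Theorem 2 (Scores and sample eigenvalues).** *Assume (A1) and (A2).*

1. *There is $c>0$ such that $l^{-1}\sum_{j\le l}Ep_j^4/\lambda_j^2\ge cl^{2/3}$ for all $l$.*
2. *Let $l=l_N\to\infty$. Then, in probability, $\hat\lambda_l/\lambda_l\to1$ if $l/N^{3/5}\to0$, and $\hat\lambda_l/\lambda_l\to0$ if $l/N^{3/5}\to\infty$.*

In particular, assumption (S2) of Tang et al. fails for every model satisfying (A1) and (A2).

**Theorem 3 (Anchor warps).** *Assume (A1), and let $r$ have $C^2$ paths. Then $\lambda_l\asymp l^{-3}$ under (A3a), and $\lambda_l\asymp l^{-8/3}$ under (A3b).*

So the smoother interpolant gives the slower decay. Hyman's filter creates an exact zero of $g'$ with positive probability.

**Theorem 4 (Minimax rate).** *Under the conditions of Theorem 1 or 3, let $\alpha\in\{10/3,\,3,\,8/3\}$ be the corresponding exponent. Fix $\gamma>1/2$, and put $\delta_N=N^{-(2\gamma-1)/(\alpha+2\gamma)}$. If $K_x\asymp N^{1/(\alpha+2\gamma)}$, then $\|\hat\beta-\beta\|^2=O_p(\delta_N)$ uniformly over*
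$$|b|\le R,\qquad |\langle\beta,\phi_l\rangle|\le Rl^{-\gamma}\quad(l\ge1).$$
*Conversely, there is $c>0$ such that, for large $N$, every estimator has squared error at least $c\delta_N$ with probability at least $c$ at some point of this class.*

The rate formula therefore survives without the kurtosis condition, but its exponent is set by the warp. Since the class above depends on $T$, we also compare rates over a fixed class.

**Corollary 1.** *Under (A1) and (A4), the conclusions of Theorem 4 hold with $\alpha=10/3$ when $\beta$ ranges over a ball of the periodic Sobolev space $H^{\gamma-1/2}$.*

Without warping, a periodic Matérn amplitude gives $\alpha=2\nu+1$ on the same ball, and a finite-rank amplitude leaves $\beta$ unidentified. For $\nu=\gamma=3$, warping and aligning improves the rate from $N^{-5/13}$ to $N^{-15/28}$.

## 3 An example

Under (A4), let
$$r(t)=u_1\cos2\pi t+u_2\sin2\pi t,\qquad g(t)=t-\frac{z}{2\pi}\sin2\pi(t-t_*).$$
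Here $u_1,u_2$ are standard normal, $t_*$ is uniform, and $z$ is Rayleigh with scale $\sigma_w$, conditioned on $z<1$. All four are independent.

Inverting $g$ amounts to solving Kepler's equation. By (1) below, the eigenvalue at frequency $k\ge1$ is given by Bessel functions:
$$\frac1{2k^2}E\big[\mathrm J_{k-1}(kz)^2+\mathrm J_{k+1}(kz)^2\big].$$
For each fixed $z<1$, the expression inside the expectation decays exponentially in $k$. After averaging, Lemma 5 with $a=1-z$ and $h=4\pi^2$ shows that the eigenvalue is asymptotic to
$$\frac{2^{1/3}\mathrm{Ai}'(0)^2}{\sigma_w^2\,(e^{1/(2\sigma_w^2)}-1)}\;k^{-10/3}.$$
Two amplitude parameters and two warp parameters already produce the full power law.

## 4 Discussion

For smooth amplitude processes, the way a Gaussian warp is made monotone determines how ill-posed the second-level regression is. Nearly flat warps compress a long stretch of amplitude variation into a short interval, and these subjects supply the information about fine details of $\beta$.

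The results are asymptotic. In the example, the constant is exponentially small in $\sigma_w^{-2}$, so for small warps the power law appears only far out in the spectrum. We have also assumed exact alignment, and we make no claim about estimated warps. Estimating nearly flat warps from noisy, discretely observed curves is a natural next problem.

## Supplement: technical proofs

Constants $c,C>0$ may change from line to line. Frequencies $\xi$ range over $2\pi\mathbb Z\setminus\{0\}$. Put
$$J[f](\xi)=\int_0^1f(t)e^{-i\xi g(t)}dt,\qquad J=J[\rho].$$
Substituting $s=g(t)$ and integrating by parts gives
$$\int_0^1\big\{Z(s)-(r(1)-r(0))s\big\}e^{-i\xi s}ds=\frac{J(\xi)}{i\xi}.\tag{1}$$

For a random sequence $U$, let $T_U$ be the matrix with entries $E[U(\xi)\overline{U(\xi')}]/(\xi\xi')$. By (1), $T$ and $T_J$ differ by finite rank in the Fourier basis, so it suffices to study $T_J$. For $\alpha>1$, define the seminorm
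$$\|U\|_\alpha^2=\limsup_{K\to\infty}K^{\alpha-3}\sum_{K\le|\xi|<2K}E|U(\xi)|^2 .$$

We use Ky Fan's inequality $\sigma_{j+k-1}(X+Y)\le\sigma_j(X)+\sigma_k(Y)$ for singular values. It shows that finite upper and lower limits of $l^\alpha\lambda_l$ change little under a perturbation $Y$ for which $\limsup l^\alpha\sigma_l(Y)$ is small.

**Lemma 1.** *(i) If $M\succeq0$ and $\sum_{|\xi|\ge K}M_{\xi\xi}\le(\epsilon+o(1))K^{1-\alpha}$, then $\limsup l^\alpha\lambda_l(M)\le C\epsilon$. In particular, $\limsup l^\alpha\lambda_l(T_U)\le C\|U\|_\alpha^2$.*

*(ii) Replacing $U$ by $U'$ changes the upper and lower limits of $\{l^\alpha\lambda_l(T_U)\}^{1/(\alpha+2)}$ by at most $C\|U-U'\|_\alpha^{2/(\alpha+2)}$.*

**Proof.** Part (i) follows from
$$l\lambda_{2l}(M)\le\sum_{j>l}\lambda_j(M)\le\sum_{|\xi|\ge l}M_{\xi\xi}.$$
For (ii), write $T_U=X_UX_U^*$, where $X_U\psi=(E[\psi U(\xi)]/\xi)_\xi$ is linear in $U$. Apply Ky Fan's inequality to $X_U+X_{U'-U}$, splitting the index in proportions $\theta$ and $1-\theta$. Then use (i) and optimize over $\theta$. ∎

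**Lemma 2.** *Let $F_\xi$ be vectors in a Hilbert space with $\|F_\xi\|^2\sim c_0|\xi|^{2-\alpha}$ and $\|F_{\xi+2\pi}-F_\xi\|=o(\|F_\xi\|)$ as $|\xi|\to\infty$. For $0\le A\in L^1[0,1]$, let $M[A]$ have entries*
$$\frac{\langle F_\xi,F_{\xi'}\rangle}{\xi\xi'}\int_0^1A(s)e^{-i(\xi-\xi')s}ds .$$
*Then $l^\alpha\lambda_l(M[A])\to c_0\big(\pi^{-1}\int A^{1/\alpha}\big)^\alpha$.*

**Proof.** First let $A$ be a positive trigonometric polynomial, so that $M[A]$ is banded. Replace the first factor by $c_0|\xi\xi'|^{-\alpha/2}$. The change is a banded matrix with entries $o(|\xi|^{-\alpha})$, hence with singular values $o(l^{-\alpha})$.

Up to finite rank, the new matrix is a positive elliptic pseudodifferential operator on the circle with principal symbol $c_0A(s)|\xi|^{-\alpha}$. By Weyl's law for its inverse (Hörmander, 1968), the number of its eigenvalues above $\lambda$ is asymptotic to $(2\pi)^{-1}$ times the area of $\{(s,\xi):c_0A(s)|\xi|^{-\alpha}>\lambda\}$. This is the claim.

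For general $A$, approximate in $L^1$ by such polynomials $A'$. We have $M[A]-M[A']=M[(A-A')_+]-M[(A-A')_-]$. Lemma 1(i) applies to both terms with $\epsilon=C\|A-A'\|_1$. ∎

The next three lemmas assume (A2). Put $d(t)=\min(t,1-t)$ and
$$m_t(g)=\min_{u\in[0,1]}\int_0^1(1-x)\,g'''(t+x(u-t))\,dx .$$
Thus $m_t(g)$ is the largest $m$ such that $g'(u)\ge g'(t)+g''(t)(u-t)+m(u-t)^2$ for all $u$. Define
$$\Theta(t,g)=\max\{1/d(t),\ 1/m_t(g)_+,\ \|g\|_{C^4}\},$$
which is continuous with values in $(0,\infty]$. Let $\mathcal G_L$ be the event that some $t_*$ satisfies $g''(t_*)=0$ and $\Theta(t_*,g)<L$. Such a $t_*$ is the unique minimizer of $g'$.

For an event $\mathcal E$ determined by $g$, put
$$\omega_y(\mathcal E)=y^{-3/2}\int_{d(t)\ge\sqrt y}E\big[1+g''(t)^2/y;\ g'(t)\le y,\ \mathcal E\big]dt,\qquad \omega(\mathcal E)=\limsup_{y\to0}\omega_y(\mathcal E).$$

**Lemma 3.** *For $0<y\le1$ and $j\in\{0,2\}$,*
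$$E\big[|g''(t)|^j;\ g'(t)\le y\big]\le Cy\min\{1,\sqrt y+y/d(t)\}^{j+1}.\tag{2}$$
*Hence $\omega_y\le C$. Moreover, $\omega(\mathcal G_L^c)\to0$ as $L\to\infty$.*

**Proof.** By the support condition, $(g'(t),g''(t))$ is nondegenerate under $\mathbb P$, uniformly in $t\in[0,1]$. Gaussian regression gives
$$g=\tilde g_t+g'(t)\psi_{1t}+g''(t)\psi_{2t}.$$
Here $\psi_{1t},\psi_{2t}$ are deterministic and bounded in $C^4$. The process $\tilde g_t$ is independent of the pair, and $\tilde g_t'(t)=\tilde g_t''(t)=0$.

On $\mathcal M\cap\{g'(t)\le y\}$, Taylor expansion of $g'(t\pm x)>0$ gives $|g''(t)|\le y/x+x\|g'''\|_\infty/2$ for $0<x\le d(t)$. Take $x=\min\{d(t),c\sqrt y\}$, with $c$ small enough to absorb the term $g''(t)\psi_{2t}'''$. This yields
$$|g''(t)|\le Q_t\{\sqrt y+y/d(t)\},\qquad Q_t=C(1+\|\tilde g_t\|_{C^4}).$$
The pair has density at most $Ce^{-cz_2^2}$ at $(z_1,z_2)$, and $Q_t$ has uniformly bounded moments. This proves (2).

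Now substitute $g'(t)=yz_1$ and $g''(t)=\sqrt y\,z_2$. Then
$$\omega_y(\mathcal G_L^c)\le C\int_0^1\mathbb E\int_0^1\int_{|z_2|\le2Q_t}(1+z_2^2)\,1\{\tilde g_t+yz_1\psi_{1t}+\sqrt y\,z_2\psi_{2t}\in\mathcal M\setminus\mathcal G_L\}\,dz_2\,dz_1\,dt .$$
If $m_t(\tilde g_t)<0$, then $\tilde g_t'$ is negative somewhere, and the indicator vanishes for small $y$. If $\Theta(t,\tilde g_t)<L$, the simple zero of $\tilde g_t''$ at $t$ persists under small perturbations, and the indicator again vanishes for small $y$. Dominated convergence gives
$$\limsup_{L\to\infty}\omega(\mathcal G_L^c)\le C\int_0^1\mathbb E[Q_t^3;\ m_t(\tilde g_t)=0]\,dt .$$

It remains to show that
$$\mathbb P\{m_t(\tilde g_t)=0\}=0<\mathbb P\{m_t(\tilde g_t)>0\}.\tag{3}$$
The functional $m_t$ is continuous and concave. It is positive at the cubic $u\mapsto\{(u-t)^3+t^3\}/\{(1-t)^3+t^3\}$, which lies in the support of $\tilde g_t$. This proves the inequality in (3).

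Within the support, $\{m_t=0\}$ is therefore covered by the sets $\{f:m_t(f)=0<m_t(f+e)\}$, where $e$ runs over a countable dense set of Cameron–Martin directions. By concavity, each such set meets every line parallel to $e$ at most once. Each is therefore null. ∎

**Lemma 4.** *Let $\rho$ be independent of $g$ and satisfy the Hölder bound in (A1), and put $\bar V=\sup_tE\rho(t)^2$. With $C$ independent of $\rho$, $\mathcal E$ and $R\ge1$,*
$$\|J1_{\mathcal E}\|_{10/3}^2\le C\bar V\omega(\mathcal E),$$
$$\limsup_{K\to\infty}K^{1/3}\sum_{|\xi|\ge K}E\big[|J(\xi)|^2;\ \min g'>RK^{-2/3}\big]\le C\bar VR^{-5/2}.\tag{4}$$

**Proof.** The $J[f](\xi)$ are Fourier coefficients of $(f/g')\circ g^{-1}$. By Parseval's identity,
$$\sum_\xi|J[f]|^2\le\int\frac{f^2}{g'},\qquad \sum_{|\xi|\ge K}|J[f]|^2\le K^{-2}\int\frac{|(f/g')'|^2}{g'},\tag{5}$$
where the second bound requires $f\in C^1$ with $f(0)=f(1)=0$. We may assume $\kappa<1/4$.

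Put $\eta=K^{-2/5}$. Take a smooth cutoff $\zeta$ equal to $0$ on $\{d\le\eta\}$ and to $1$ on $\{d\ge2\eta\}$, with $|\zeta'|\le C/\eta$. By (2), $E[1/g'(t)]\le C\log(2/d(t))$. So $(1-\zeta)\rho$ contributes $O(\eta\log K)=o(K^{-1/3})$ to the expected sum of squares.

Take a smooth partition of unity $\sum_y\chi_y=1$ on $(0,\infty)$, indexed by $y=2,1,\frac12,\dots$, with $|\chi_y'|\le C/y$. Let $\chi_y$ be supported in $[y/4,y]$ for $y\le1$, and $\chi_2$ in $[1/2,\infty)$. Put
$$e_y=\sum_{|\xi|\ge K}E\big[|J[\zeta\chi_y(g')\rho](\xi)|^2;\ \mathcal E\big].$$
Writing $\omega_y=\omega_y(\mathcal E)$, we have from (2)
$$\int_{d\ge\eta}P(g'\le y,\mathcal E)\,dt\le\omega_yy^{3/2}+Cy^2\log K,\qquad \int_{d\ge\eta}E[g''^2;\,g'\le y,\mathcal E]\,dt\le\omega_yy^{5/2}+Cy^4\eta^{-2}.$$

For $y\le K^{-2/3}$, the first bound in (5) gives
$$e_y\le C\bar V(\omega_yy^{1/2}+y\log K).$$

For $K^{-2/3}<y\le1$, extend $\rho$ by constants and let $\rho_\delta$ be its mollification at scale $\delta=1/(Ky)$. Then
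$$E\rho_\delta^2\le\bar V,\qquad E(\rho-\rho_\delta)^2=O(\delta^{2\kappa}),\qquad E\rho_\delta'^2=O(\delta^{2\kappa-2}).$$
Apply the first bound in (5) to the part containing $\rho-\rho_\delta$, and the second to the part containing $\rho_\delta$. The second integrand vanishes unless $g'\le y$ and $d\ge\eta$, and is at most
$$C(\rho_\delta^2g''^2y^{-5}+\rho_\delta'^2y^{-3}+\rho_\delta^2\zeta'^2y^{-3}).$$
Hence
$$e_y\le C\bar V\omega_yK^{-2}y^{-5/2}+O\big(K^{-2\kappa}\log K+K^{-2}\eta^{-2}y^{-1}+K^{-2}\eta^{-1}y^{-3/2}\big).$$
The remainder is $O(K^{-2\kappa}\log K+K^{-8/15})=O(K^{-1/3-c})$. The same splitting with $\delta=1/K$ gives $e_2=O(K^{-2\kappa})$.

Now sum $e_y^{1/2}$ over $y$, using Minkowski's inequality. The main terms are bounded by two geometric series that peak at $y\asymp K^{-2/3}$. Their sum is at most $C\{\bar V\omega(\mathcal E)+o(1)\}^{1/2}K^{-1/6}$, and the remainders sum to $o(K^{-1/6})$. This proves the first claim. For (4), only $y>RK^{-2/3}$ contribute, and we use $\omega_y\le C$. ∎

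From now until the end of the proof of Theorem 1, let
$$F_\xi(u)=2\pi|\xi|^{-1/3}\mathrm{Ai}(u|\xi|^{2/3}),\qquad u\ge0.$$

**Lemma 5.** *Let $\rho$ have $C^1$ paths, and put $B=\|\rho\|_{C^1}$. On $\mathcal G_L$, put $a=g'(t_*)$ and $s_*=g(t_*)$. For $h\in[1/L,2L]$ with $|h-g'''(t_*)|\le C_La$, define*
$$J^*(\xi)=\rho(t_*)e^{-i\xi s_*}\int_{\mathbb R}e^{-i\xi(ax+hx^3/6)}dx=\rho(t_*)e^{-i\xi s_*}(2/h)^{1/3}F_\xi\big(a(2/h)^{1/3}\big).$$
*Then*
$$|J|\le C_LB\min\{|\xi|^{-1/3},(a|\xi|)^{-1}\},\qquad |J-J^*|\le C_LB\min\{|\xi|^{-2/5},(a|\xi|)^{-1}\}.$$
*Also $P(\min g'\le y)\le Cy$, so these bounds have mean squares $O(|\xi|^{-4/3})$ and $O(|\xi|^{-7/5})$ respectively.*

**Proof.** With $x=t-t_*$, we have $g'\ge a+x^2/L$ and $|g''|\le L|x|$. Integration by parts bounds the contribution of $|x|\ge x_0$ to either $J$ or $J^*$ by $C_LB/\{|\xi|(a+x_0^2)\}$. Taking $x_0=0$ gives both bounds involving $a$. Taking $x_0=|\xi|^{-1/3}$ gives the other bound on $J$.

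For the difference, we may assume that $|\xi|$ is large and $a\le|\xi|^{-3/5}$. Take $x_0=|\xi|^{-3/10}$. The outer parts are $O(B|\xi|^{-2/5})$. By Taylor expansion, the inner parts differ by at most $C_LB(x_0^2+|\xi|x_0^5+|\xi|ax_0^4)$, which is smaller.

Finally, $y\mapsto\mathbb P(\min g'>y)$ is log-concave, because Gaussian measures are log-concave (Borell, 1974). It is positive for $y<1$, hence Lipschitz near $0$. ∎

**Proof of Theorem 1.** First let $\rho$ have $C^1$ paths. For $0<t<1$, the triple $(g(t),g'(t),g''(t))$ is nondegenerate under $\mathbb P$. Given the value $(s,a,0)$, the warp is distributed as $f+a\theta_t$. Here $f$ has law $\mathbb P_{t,s}$, and $\theta_t$ is a deterministic regression function, bounded in $C^4$ on $\{d(t)\ge1/L\}$.

In Lemma 5, take $h=g'''(t_*)-a\theta_{t_*}'''(t_*)$. This lies in $[1/L,2L]$ when $a\le a_L$, for a small constant $a_L$. Put $U=J^*1\{\mathcal G_L,\ a\le a_L\}$. By Lemma 5,
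$$\|J1_{\mathcal G_L}-U\|_{10/3}=0 .$$

We apply the weighted Kac–Rice formula (Azaïs and Wschebor, 2009, Theorems 6.2 and 6.4) to the nondegenerate Gaussian process $g''$. It states that
$$\mathbb E\sum_{t:\,g''(t)=0}\Phi(t,g)=\iiint q_t(s,a,0)\,\mathbb E_{t,s}\big[|(f+a\theta_t)'''(t)|\,\Phi(t,f+a\theta_t)\big]\,da\,ds\,dt .$$
It extends from bounded continuous to bounded Borel $\Phi$, since both sides define finite measures.

Restrict $\Phi$ to $\{\Theta(t,g)<L,\ 0<g'(t)\le a_L\}$. This condition implies $\mathcal M$, and the sum then has at most one term. On the right side, $h=f'''(t)$ does not depend on $a$. Substituting $u=a(2/h)^{1/3}$ gives
$$E[U(\xi)\overline{U(\xi')}]=\int_0^\infty\int_0^1e^{-i(\xi-\xi')s}F_\xi(u)F_{\xi'}(u)A_L(s,u)\,ds\,du,\tag{6}$$
where, with $a=u(h/2)^{1/3}$,
$$A_L(s,u)=\int_0^1\frac{V(t)}{\mathbb P(\mathcal M)}\,\mathbb E_{t,s}\Big[q_t(s,a,0)\Big(\frac2h\Big)^{1/3}\{h+a\theta_t'''(t)\};\ h\ge\tfrac1L,\ a\le a_L,\ \Theta(t,f+a\theta_t)<L\Big]dt .$$

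The function $A_L$ is bounded. For all but countably many $L$, the set $\{\Theta(t,f)=L\}$ is null for $dt\,ds\,d\mathbb P_{t,s}$. For those $L$, we have $A_L(\cdot,u)\to A_L(\cdot,0)$ in $L^1$ as $u\to0$.

Put $\{A_L(s,u)-A_L(s,0)\}_\pm$ in place of $A_L$ in (6), and divide by $\xi\xi'$. The two resulting matrices are positive semidefinite. Their diagonals are $o(|\xi|^{-10/3})$, because $F_\xi^2$ concentrates at $u=0$. By Lemma 1(i), we may replace $A_L(s,u)$ by $A_L(s,0)$.

Lemma 2 now applies in $L^2(0,\infty)$, since dilations are continuous there. Its constant is
$$c_0=4\pi^2\int_0^\infty\mathrm{Ai}^2=4\pi^2\mathrm{Ai}'(0)^2=3^{1/3}\Gamma(2/3)^2 .$$
Therefore
$$l^{10/3}\lambda_l(T_{J1_{\mathcal G_L}})\to\Big(\frac1\pi\int_0^1\{c_0A_L(s,0)\}^{3/10}ds\Big)^{10/3}.$$

As $L\to\infty$, (3) shows that $c_0A_L(s,0)$ increases to $\mathcal A(s)$ almost everywhere. Lemmas 3 and 4 give $\|J1_{\mathcal G_L^c}\|_{10/3}\to0$. Lemma 1(ii) then yields the stated limit. It is finite by Lemmas 1 and 4, and positive by (3).

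For general $\rho$, apply this result to $\rho_\delta$ and let $\delta\to0$. We have $E\rho_\delta^2/V\to1$ uniformly, and $\|J[\rho-\rho_\delta]\|_{10/3}\to0$ by Lemma 4. Lemma 1(ii) completes the proof. ∎

**Proof of Theorem 2.** Fix $\epsilon>0$ and let $\mathcal E=\{\min g'\le Rl^{-2/3}\}$, so that $P(\mathcal E)\le CRl^{-2/3}$. Let $\Pi$ project onto the span of the affine functions and the harmonics with $|\xi|<l/2$. Its rank is at most $l/4$ for large $l$. By (1), (4) and Theorem 1, we can choose $R$ so that, for large $l$,
$$E\big[\|(I-\Pi)Z\|^2;\ \mathcal E^c\big]\le\epsilon l\lambda_l .\tag{7}$$

*Part 1.* Let $T^c=E[Z\otimes Z;\mathcal E^c]\preceq T$. Consider the $l\times l$ matrix with entries $E[p_jp_k;\mathcal E^c]/\sqrt{\lambda_j\lambda_k}$. Its $j$-th eigenvalue is at most $\min\{1,\lambda_j(T^c)/\lambda_l\}$. By (7) with $\epsilon=1/4$, its trace is at most $l/2$. The Cauchy–Schwarz inequality gives
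$$\frac{l^2}4\le\Big(\sum_{j\le l}E[p_j^2/\lambda_j;\ \mathcal E]\Big)^2\le l\,P(\mathcal E)\sum_{j\le l}\frac{Ep_j^4}{\lambda_j^2}.$$
This proves the claim for large $l$. Small $l$ are covered by reducing $c$.

*Part 2, $l/N^{3/5}\to\infty$.* The expected number of subjects in $\mathcal E$ is at most $CRNl^{-2/3}=o(l)$. With probability tending to one there are fewer than $l/4$ of them, and then
$$\hat\lambda_l\le\frac C{lN}\sum_{i:\,g_i\notin\mathcal E}\|(I-\Pi)Z_i\|^2 .$$
By (7), the right side has mean at most $C\epsilon\lambda_l$, and $\epsilon$ is arbitrary.

*Part 2, $l/N^{3/5}\to0$.* Use (1) to write $Z=Z^{(0)}+Z^{(1)}+Z^{(2)}$ as follows.

- $Z^{(0)}$ contains the affine part and the frequencies $|\xi|<\epsilon l$. It lies in a fixed space of dimension at most $\epsilon l$.
- $Z^{(1)}$ has Fourier coefficients $J[\rho_\delta](\xi)1_{\mathcal G_L}/(i\xi)$ for $|\xi|\ge\epsilon l$.
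- $Z^{(2)}$ is the remainder. By Lemmas 3 and 4, we can fix $L$ and $\delta$ so that $E\|Z^{(2)}\|^2\le\epsilon^3l\lambda_l$ for large $l$.

The $\lceil\epsilon l\rceil$-th eigenvalues of the population and sample second moments of $Z^{(2)}$ are then at most $\epsilon\lambda_l$, with probability at least $1-\epsilon$.

By Lemma 5, $\|Z^{(1)}\|^2\le B^2S$, where $S$ depends only on $g$, $S\le Cl^{-5/3}$ and $ES\le Cl^{-7/3}$. Hence $E\|Z^{(1)}\|^4\le Cl^{-4}$. The sample and population second moments of $Z^{(1)}$ therefore differ, in squared Hilbert–Schmidt norm, by $O_p(l^{-4}/N)=o_p(l\lambda_l^2)$. So the $\lceil\epsilon l\rceil$-th singular value of their difference is $o_p(\lambda_l)$.

Centring is a rank-one change. By Ky Fan's inequality, with $k=\lceil6\epsilon l\rceil$ and probability at least $1-\epsilon-o(1)$,
$$\lambda_{l+k}^{1/2}-3(\epsilon\lambda_l)^{1/2}\le\hat\lambda_l^{1/2}\le\lambda_{l-k}^{1/2}+3(\epsilon\lambda_l)^{1/2}.$$
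Apply Theorem 1 and let $\epsilon\to0$. ∎

**Proof of Theorem 3.** The anchor values have a density bounded above and below on their simplex. Write $J=\sum_jJ_j$, where $J_j$ is the integral over $[t_{j-1},t_j]$. For the lower bounds we use $T_J\succeq T_{J1_{\mathcal E}}$.

*(a)* Here $J_j(\xi)=e^{-i\xi s_{j-1}}H_j(\xi\Delta_j)$, where
$$H_j(z)=\int_0^{t_j-t_{j-1}}\rho(t_{j-1}+x)e^{-izx}dx,\qquad |H_j(z)|\le CB\min(1,|z|^{-1}).$$
Thus $E|J(\xi)|^2\le C/|\xi|$, and Lemma 1 gives $\lambda_l\le Cl^{-3}$.

Fix $1<j<n$. Use $s_{j-1}$, $\Delta_j$ and the anchor values other than $s_{j-1},s_j$ as coordinates. Let $\mathcal E$ be a box with $s_{j-1}\in I$ and $0<\Delta_j<\epsilon$, on which the other secants are bounded below. Then $\|(J-J_j)1_{\mathcal E}\|_3=0$.

Also $T_{J_j1_{\mathcal E}}\succeq cM[1_I]$, where $F_\xi=H_j(\xi\,\cdot)$ is viewed in $L^2((0,\epsilon)\times\Omega)$. By Plancherel's identity, $\|F_\xi\|^2\sim\pi|\xi|^{-1}\int_{t_{j-1}}^{t_j}V$. The other hypothesis of Lemma 2 follows from continuity of dilations. Hence $\lambda_l\ge cl^{-3}$.

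*(b)* We use van der Corput's bound for polynomial phases (Stein and Wainger, 2001):
$$\Big|\int_0^1f(x)e^{i(a_1x+a_2x^2+a_3x^3)}dx\Big|\le C\|f\|_{C^1}(|a_1|+|a_2|+|a_3|)^{-1/3}.$$
It gives $|J_j(\xi)|\le CB(\Delta_j|\xi|)^{-1/3}$. Since $E\Delta_j^{-2/3}<\infty$, Lemma 1 gives $\lambda_l\le Cl^{-8/3}$.

Now take $j$ and the configuration from (A3b). Use $s_*=(s_{j-1}+s_j)/2$, $\Delta_j$ and the other anchor values as coordinates. Let $\mathcal E$ be a box near that configuration with $\epsilon<\Delta_j<2\epsilon$, its other sides being small and independent of $\epsilon$. For small $\epsilon$, both end slopes equal $3\Delta_j$. With $t_*$ the midpoint of the interval,
$$g(t)=s_*+4\Delta_j(t-t_*)^3/(t_j-t_{j-1})^2\qquad\text{on }[t_{j-1},t_j].$$

The calculation in Lemma 5 with $a=0$ gives, for fixed $\epsilon$,
$$J_j(\xi)=c\,\rho(t_*)e^{-i\xi s_*}(\Delta_j|\xi|)^{-1/3}+O(B|\xi|^{-2/5}).$$
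By Lemma 2 with the scalars $F_\xi=|\xi|^{-1/3}$, we get $\liminf l^{8/3}\lambda_l(T_{J_j1_{\mathcal E}})\ge c\epsilon^{1/3}$. On the other hand, $\|(J-J_j)1_{\mathcal E}\|_{8/3}^2\le C\epsilon$. These two constants do not depend on $\epsilon$. For small $\epsilon$, Lemma 1(ii) gives $\lambda_l\ge cl^{-8/3}$. ∎

**Proof of Theorem 4.** The argument adapts the effective-dimension method (see Blanchard and Mücke, 2018) and the self-concordance of the logistic loss (Bach, 2010). We prove the upper bound on the larger class
$$|b|\le C,\qquad \sum_{j\ge l}\langle\beta,\phi_j\rangle^2\le Cl^{1-2\gamma}\quad(l\ge1).\tag{8}$$
Put $K=K_x$ and $\mu=K^{-\alpha}$, so that $K/(N\mu)\asymp K^{1-2\gamma}\asymp\delta_N$. Absorb $\langle\tau,\beta\rangle$ into the intercept. Let $W=(v,Z)$, whose second moment is $\Sigma=Evv^{\mathsf T}\oplus T$. Write $\|f\|_*^2=\langle f,(\Sigma+\mu)f\rangle$.

Given $(v,g)$, the vector $W$ is Gaussian with uniformly bounded second moment. This has three consequences.

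- $\max_i\|W_i\|^2=O_p(\log N)$.
- $E[\|W\|^2\|GW\|^2]\le CE\|GW\|^2$ for every bounded operator $G$.
- $E[\pi(1-\pi)W\otimes W]\succeq c\Sigma$. Indeed, by conditional Cauchy–Schwarz, the event that $|\operatorname{logit}\pi|$ exceeds a large constant carries at most half of $E\langle W,f\rangle^2$.

*Step 1: the design.* Take $G=(\Sigma+\mu)^{-1/2}$. Then $E\|GW\|^2\le CK$ and $E\|GW\|^4\le CK/\mu$. For either weight $\varpi=1$ or $\varpi=\pi(1-\pi)$,
$$E\Big\|G\Big(N^{-1}\sum_i\varpi_iW_i\otimes W_i-E[\varpi\, W\otimes W]\Big)G\Big\|_{\rm HS}^2\le C\delta_N\to0 .$$
Also $E\|(T+\mu)^{-1/2}\bar Z\|^2\le CK/N$. Hence $\hat T+\mu$ lies between $(1\pm o_p(1))(T+\mu)$, and $\hat\lambda_K/\lambda_K\to1$ in probability.

Let $\hat P$ project onto the first $K$ sample eigenfunctions. With probability tending to one, $\langle f,\Sigma f\rangle\ge c\|f\|_*^2$ for all $f$ whose functional part lies in the range of $\hat P$. For these $f$,
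$$c\|f\|_*^2\le N^{-1}\sum_i\pi_i(1-\pi_i)\langle W_i,f\rangle^2\le N^{-1}\sum_i\langle W_i,f\rangle^2\le2\|f\|_*^2 .\tag{9}$$

*Step 2: truncation.* Put $\hat Q=I-\hat P$. Choose $m\asymp K$ with $\lambda_m\ge4\lambda_K$, and let $\beta_m$ be the projection of $\beta$ onto $\phi_1,\dots,\phi_m$. With probability tending to one, $\|\hat Q\hat T\|\le\lambda_m/2$. Telescoping then gives
$$\hat Q\beta_m=\sum_{k\ge0}\hat Q\hat T^k(T-\hat T)T^{-k-1}\beta_m .$$
For deterministic $f$, the second consequence above gives $E\|(T-\hat T)f\|\le CN^{-1/2}\|T^{1/2}f\|$. The series is therefore $O_p((N\lambda_m)^{-1/2})=O_p(K^{-\gamma})$. Together with (8), this gives $\|\hat Q\beta\|^2=O_p(\delta_N)$.

The omitted terms $e_i=\langle Z_i,\hat Q\beta\rangle$ thus satisfy $\max_i|e_i|=o_p(1)$ and
$$N^{-1}\sum_ie_i^2\le(\hat\lambda_{K+1}+\|\bar Z\|^2)\|\hat Q\beta\|^2=O_p(K/N).$$

*Step 3: the likelihood.* At $(b,\hat P\beta)$, the derivative of the average log-likelihood in direction $f$ is
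$$N^{-1}\sum_i\{y_i-\pi_i+O(|e_i|)\}\langle W_i,f\rangle=O_p\big(\sqrt{K/N}\big)\|f\|_* ,$$
uniformly over the $f$ in (9). This follows from $E\|GW\|^2\le CK$, Step 2 and (9).

For fixed $M$, on the ball $\|f\|_*\le M\sqrt{K/N}$ we have $\max_i|\langle W_i,f\rangle|=O_p(\sqrt{\delta_N\log N})=o_p(1)$. The logistic weights therefore change by a factor $1+o_p(1)$. By (9), the negative Hessian is at least $c\|\cdot\|_*^2$ throughout the ball. For large $M$, concavity places the maximizer inside the ball with probability close to one. Hence $\|\hat\beta-\hat P\beta\|^2=O_p(K/(N\mu))$, and Step 2 completes the upper bound.

*Lower bound.* Take $\beta=\epsilon K^{-\gamma}\sum_{K<l\le2K}\pm\phi_l$, with intercept $-\langle\tau,\beta\rangle$ and the other entries of $b$ zero. The Kullback–Leibler divergence between two such models is at most
$$\tfrac N8\langle\beta-\beta',T(\beta-\beta')\rangle\le C\epsilon^2K .$$
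The Varshamov–Gilbert bound supplies $e^{cK}$ of them at mutual squared distance at least $c\epsilon^2K^{1-2\gamma}$. For small $\epsilon$, Fano's inequality (Tsybakov, 2009, Chapter 2) gives the claim. ∎

**Proof of Corollary 1.** Under (A4), $Z$ is stationary. So $T$ is diagonal in the Fourier basis, with entries $\lambda(\xi)=\xi^{-2}E|J(\xi)|^2$ for $\xi\ne0$. The proofs of (2) and Lemma 4 apply with the endpoint terms omitted. They give
$$\sum_{|\xi|\ge K}\lambda(\xi)\le CK^{-7/3}.\tag{10}$$

We claim that $\lambda(\xi)\ge c(1+|\xi|)^{-10/3}$. The harmonics of $r$ are independent, so we may replace $r$ by its first harmonic. Define $m_t$ using $|u-t|\le1/2$, and put $\Theta=\max\{1/m_t(g)_+,\|g'\|_{C^3}\}$. Lemma 5 then holds with the same proof.

Since $\mathrm{Ai}>0$ on $[0,\infty)$, for large $|\xi|$ we have
$$E\big[|J(\xi)|^2\mid g\big]\ge c|\xi|^{-2/3}\quad\text{on }\mathcal G_L\cap\{a\le|\xi|^{-2/3}\}.$$
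The support of $\tilde g_t$ contains a function with derivative $1-\cos2\pi(u-t)$. So, for large $L$, the expectation $\mathbb E[g'''(t);\ \Theta(t,g)<L\mid g'(t)=a,\ g''(t)=0]$ is bounded below for small $a$. By the Kac–Rice formula, the event above has probability at least $c|\xi|^{-2/3}$. This proves the claim for large $|\xi|$.

Each remaining $\lambda(\xi)$ is positive. Indeed, the warps of Sect. 3 lie in the support, and the conditional variance is continuous in $g$. For $\xi\neq0$, the Bessel expression there is not identically zero in $z$. For $\xi=0$, the variable $\int Z=\int rg'$ has positive conditional variance when $z>0$.

The claim and (10) give $\lambda_l\asymp l^{-10/3}$. They also show that eigenfunctions of index at least $l$ involve only frequencies with $1+|\xi|\ge cl$. A ball of $H^{\gamma-1/2}$ therefore satisfies (8), and the upper bound follows as in Theorem 4. For the lower bound, repeat that proof with the real harmonics $K\le|\xi|<2K$, using (10) to bound the divergence. ∎
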